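\documentclass[aps,onecolumn,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{\langle s\rangle}

\begin{document}
\title{Extreme population bursts of quadratic integrate-and-fire neurons under partially correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shared noise occasionally makes a whole neural population fire at once. We ask how often this happens and what such a burst looks like. We consider the thermodynamic limit of a network of quadratic integrate-and-fire neurons with Lorentzian heterogeneity, instantaneous synapses, and Gaussian white noise of intensity $D$ and correlation $0<c<1$. Without any closure or weak-noise assumption, we prove that the fraction of time during which the population rate exceeds $R$ is $\exp[-(\Lambda+o(1))R^{6/5}]$ as $R\to\infty$. The coefficient is $\Lambda=K[4\pi(1-c)D]^{3/5}/(4cD)$, where $K$ is a pure number defined by a variational problem. It does not depend on the coupling, the mean drive or the width of the heterogeneity. The variational problem has a unique normalized solution, which is discretely self-similar. As a result, for $R\to\infty$, a typical burst is a Gaussian volley carrying one spike per neuron, and it ends an accelerating sequence of volleys whose heights and spacings form geometric progressions with universal ratios.
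\end{abstract}

\maketitle

\section{Introduction}
Noise that is shared by many units does not average out. It can align oscillators that never interact \cite{teramae,nakao}, and it keeps the observables of an infinite ensemble random. In a neural population, the shared part of the input can gather the spikes into a narrow volley, while the private part spreads them out again. The largest values of the population firing rate are decided by this competition.

Quadratic integrate-and-fire (QIF) neurons are a natural setting in which to study it. When all the noise is shared, the Lorentzian ansatz \cite{mpr} describes the network by two variables. Private Gaussian noise destroys this reduction, and one usually truncates a hierarchy of pseudo-cumulants instead \cite{goldobin}. Wang and Zheng \cite{wz} followed this route for partially correlated noise. They found that correlation can lower the mean rate and can drive switching between two activity levels, and they computed the stationary distribution of the rate numerically on a bounded domain. Their work leads to a question that a truncation is not designed to answer: how does this distribution decay, and which events make up its tail?

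The closest results we know of concern other regimes. The distribution of population activity has been approximated for weak common stimuli \cite{kruscha}. For uncoupled QIF neurons with fully shared noise, the macroscopic equation is the Riccati equation of a white-noise Schr\"odinger operator at complex energy. Fyodorov recently found its stationary density \cite{fyodorov}, which corresponds to an exponential tail of the rate. For networks with a hard threshold and partially shared noise, the mean-field limit has been constructed rigorously \cite{hambly}, but there the instantaneous rate is not defined pointwise. We know of no earlier determination of the tail under partial correlation, even without coupling.

In this paper we determine the tail for the untruncated model of Ref.~\cite{wz}, at any fixed correlation $0<c<1$ and any coupling. We prove (i) a tail law with exponent $6/5$ and a sharp coefficient, and (ii) a limiting shape for extreme bursts, including a geometric sequence of precursor volleys. The strategy is the optimal fluctuation method of disordered systems \cite{halperin,zittartz}. To make it rigorous for an instantaneous rate, we adapt the idea of spectral averaging over one Gaussian mode \cite{wegner,fischer}.

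\section{Model}
The membrane potentials obey
\begin{equation}
\dot V_j=V_j^2+\eta_j+I_0+Jr(t)+\sigma_c\dot B+\sigma\dot W_j,
\qquad \sigma_c^2=2cD,\quad \sigma^2=2(1-c)D,
\end{equation}
with a spike at $+\infty$ and a reset to $-\infty$. Here $r$ is the population rate, and $B,W_1,W_2,\dots$ are independent standard Brownian motions. The excitabilities $\eta_j$ are Lorentzian with median $\bar\eta$ and half-width $\Delta$. Throughout the paper the parameters are fixed and satisfy
\begin{equation}
0<c<1,\qquad D>0,\qquad \Delta>0,\qquad J,\bar\eta,I_0\in\mathbb R .
\label{param}
\end{equation}

As in Ref.~\cite{wz}, we work directly in the thermodynamic limit. For a given path of the private noise, the Lorentzian ansatz \cite{mpr} still applies: averaging over the excitability gives a Lorentzian voltage density with center $\operatorname{Re}z$ and half-width $\im z$. Its flux through infinity is $\im z/\pi$. Averaging afterwards over the private noise gives
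\begin{equation}
dz=[z^2+\mathcal E+Jr(t)]\,dt+\sigma_c\,dB+\sigma\,dW,
\qquad r(t)=\frac1\pi\,\E\,\im z(t),
\label{model}
\end{equation}
where $\mathcal E=\bar\eta+I_0+i\Delta$. The symbol $\E$ averages over $W$ and $z(0)$ with $B$ frozen, so that $r$ is a functional of $B$. We take $z(0)$ independent of the noises and confined to a compact subset of the upper half-plane. This covers Lorentzian initial voltage densities and mixtures of them.

Equation~\eqref{model} involves no truncation. Indeed, by It\^o's formula, $\Phi=\ln\E e^{ikz}$ satisfies, for $k>0$,
\begin{equation}
\partial_t\Phi=ik\big[\bar\eta+I_0+Jr+\sigma_c\dot B-\partial_k^2\Phi-(\partial_k\Phi)^2\big]-k\Delta-(1-c)Dk^2 ,
\end{equation}
which is the equation from which the expansion of Ref.~\cite{wz} starts. We take Eq.~\eqref{model} as the definition of the model. Appendix~\ref{app:basic} shows that it has a unique global solution, with continuous $r$, for every continuous path $B$.

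\section{Effects of correlated noise on extreme firing rates}
A scaling argument suggests what to expect. Suppose that the shared noise supplies a current $\tau^{-2}q(s)$ at a time $\tau s$ before a spike, with $\tau$ small. The probability of such a fluctuation is about $\exp[-\int q^2/(4cD\tau^3)]$. Let $\varphi_q$ solve
\begin{equation}
\varphi''+q\varphi=0,\qquad \varphi(0)=0,\quad\varphi'(0)=1 .
\label{phi}
\end{equation}
The sensitivity of the spike time to a current is $\tau^2\varphi_q^2$. As usual in phase-response theory, the private noise then gives the spike time a variance $\sigma^2\tau^5\int\varphi_q^4$. If $\int\varphi_q^4=1$, a Gaussian volley with this variance has height $R$ when
\begin{equation}
\tau=\big[4\pi(1-c)DR^2\big]^{-1/5}.
\label{tau}
\end{equation}
The cost is therefore of order $R^{6/5}$, and the cheapest input should determine the number
\begin{equation}
K=\inf\Big\{\int_0^\infty q^2\,ds\,\Big(\int_0^\infty\varphi_q^4\,ds\Big)^{3/5}:\ q\in L^2,\ \varphi_q\in L^4\Big\}.
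\label{K}
\end{equation}
The product is invariant under $\varphi(s)\mapsto a\varphi(s/a)$, so one may impose $\int\varphi_q^4=1$.

This argument leaves out the recurrent input $Jr$, which is large during the burst. It also assumes that the earlier history of the network cannot help. The following theorem shows that its prediction is nevertheless exact at leading exponential order. For a set $A$ of times, let $\overline d(A)$ and $\underline d(A)$ be the upper and lower limits of $|A\cap[0,t]|/t$ as $t\to\infty$.

\begin{theorem}\label{thm:tail}
Consider Eq.~\eqref{model} under the conditions \eqref{param}, and set
\begin{equation}
\Lambda=\frac{K\,[4\pi(1-c)D]^{3/5}}{4cD}.
\end{equation}
Almost surely, for both $d=\overline d$ and $d=\underline d$,
\begin{equation}
\lim_{R\to\infty}R^{-6/5}\ln d\{t:r(t)\ge R\}=-\Lambda .
\label{tail}
\end{equation}
Moreover, almost surely,
\begin{equation}
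\lim_{t\to\infty}\frac{\max_{[0,t]}r}{(\ln t)^{5/6}}=\Lambda^{-5/6}.
\label{record}
\end{equation}
\end{theorem}

The proof is given in Appendices~\ref{app:upper} and \ref{app:lower}. It needs no ergodicity assumption, so Eq.~\eqref{tail} applies to every long-time limit of the histogram of $r$, in the bistable regime as well as outside it.

The coefficient $\Lambda$ contains none of $J$, $\bar\eta$, $I_0$ and $\Delta$. It is proportional to $(1-c)^{3/5}/c$ and so decreases strictly with $c$. Correlation therefore always makes sufficiently large bursts more frequent, even where it lowers the mean rate.

The endpoints are singular. As $c\to0$, $\Lambda$ diverges. As $c\to1$ it vanishes, in agreement with the heavier tail $\exp[-(\pi\Delta/D+o(1))R]$ that the density of Ref.~\cite{fyodorov} gives for $c=1$ and $J=0$. Any amount of private Gaussian noise changes that exponent from $1$ to $6/5$.

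\section{Self-similar precursors of extreme bursts}
One might expect the cheapest input to hold the neurons back until their voltages are close together, and then to release them once. This would correspond to a positive $\varphi_q$, because each zero of $\varphi_q$ is an earlier spike. The optimal input behaves differently.

\begin{theorem}\label{thm:opt}
We have $0.73<K<2.22$. There is exactly one $q_*\in L^2(0,\infty)$ with $\int q_*^2=K$ and $\int\varphi_*^4=1$, where $\varphi_*=\varphi_{q_*}$. It equals $\varphi_*\rho$, where
\begin{equation}
\varphi_*''=-\rho\varphi_*^2,\qquad
\rho''=-\varphi_*\rho^2+\tfrac65K\varphi_*^3,\qquad
(\varphi_*,\varphi_*',\rho,\rho')(0)=\big(0,1,\tfrac65K,0\big).
\label{ivp}
\end{equation}
The function $\varphi_*$ has a first positive zero $s_1$, and there is a number $\gamma>1$ such that
\begin{equation}
\varphi_*(s_1+s)=-\gamma^{-1}\varphi_*(s/\gamma),\qquad s\ge0 .
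\label{selfsim}
\end{equation}
In particular, its zeros are $s_j=s_1(\gamma^j-1)/(\gamma-1)$ for $j=0,1,2,\dots$
\end{theorem}

The proof is in Appendix~\ref{app:opt}. Its main step is to exclude a positive minimizer. Self-similarity then follows from scaling and uniqueness, as it does for the chattering solution of Fuller's control problem \cite{fuller}.

We next show that the network follows this optimal fluctuation. Fix an integer $m\ge0$ and numbers $X,\alpha>0$. Put $R_j=\gamma^{-5j/2}R$, and let $\tau$ be given by Eq.~\eqref{tau}. We call a time $t$ \emph{regular} if there are times $t_0=t,t_1,\dots,t_m$ such that, for $0\le j\le m$,
\begin{equation}
|t-t_j-\tau s_j|\le\alpha\tau,\qquad
\sup_{|x|\le X}\Big|\frac{r(t_j+x/R_j)}{R_j}-e^{-\pi x^2}\Big|\le\alpha .
\label{regular}
\end{equation}

\begin{theorem}\label{thm:shape}
Consider Eq.~\eqref{model} under the conditions \eqref{param}. For every $m,X,\alpha$ there is $\kappa>0$ such that, for each sufficiently large $R$, almost surely,
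\begin{equation}
\overline d\{t:\ r(t)\ge R\ \text{and $t$ is not regular}\}\le e^{-(\Lambda+\kappa)R^{6/5}} .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. By Theorem~\ref{thm:tail}, irregular times make up a vanishing share of the times at which $r\ge R$. Since $\int e^{-\pi x^2}dx=1$, each limiting volley carries one spike per neuron. Its profile is Gaussian although the excitabilities are Lorentzian. As the burst approaches, the intervals between volleys shrink by the factor $\gamma$ and the heights grow by the factor $\gamma^{5/2}$.

A rough shooting calculation for Eqs.~\eqref{ivp} and \eqref{selfsim} gives $K\approx2.1$ and $\gamma\approx30$. These two values are not rigorous and are not used in the proofs. They indicate that the first precursor is already several thousand times lower than the burst, so the sequence develops only very far out in the tail.

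\section{Conclusions}
For the infinite QIF network with partially correlated noise, we have found the leading exponential frequency of extreme bursts, the growth of the record rate, and the limiting shape of the bursts and their precursors. The proofs also explain why the answer is universal. A volley delivers a recurrent kick of order $J$, which is small compared with the voltages of order $1/\tau$ that prepare it. Heterogeneity spreads the spikes over a time of order $\Delta\tau^3$, which is small compared with the jitter $\sigma\tau^{5/2}$ from private noise.

The ratio of these two widths decays only as $R^{-1/5}$. We therefore expect slow convergence, especially for $c$ near $1$, and we claim no accuracy at the moderate rates simulated in Ref.~\cite{wz}. Natural next steps are to describe the crossover between the exponents $1$ and $6/5$, and to find where a finite number of neurons or a finite noise correlation time cuts off the tail.

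\appendix
\section{Basic estimates}\label{app:basic}
Let $p$ be a continuous complex path. We say that $z$ and $\psi$ are \emph{driven by} $p$ if $dz=z^2dt+dp$ and $d\psi'=-\psi\,dp$. They are related by $z=-\psi'/\psi$. Integrals of $C^1$ functions against $dp$ are defined by parts. With $\chi=-\psi'-p\psi$, the equation for $\psi$ is the ordinary system
\begin{equation}
\psi'=-p\psi-\chi,\qquad \chi'=p^2\psi+p\chi .
\label{lin}
\end{equation}
Thus $\psi$ depends continuously in $C^1$ on $p$ in the uniform norm. Identities for smooth $p$ extend to continuous $p$ by approximation. Constants $C$ may change from line to line.

\begin{lemma}\label{lem:basic}
Let $z$ be driven by $p$ on $[t_0,t_1]$, with $\im z(t_0)>0$ and $\im p$ nondecreasing. Put $M=1+\osc p$, where $\osc p=\sup|p(t)-p(t')|$.

(a) The solution exists on the whole interval, $\im z>0$, and $\int_{t_0}^{t_1}\im z\,dt\le\pi+6M(t_1-t_0)$.

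(b) If $d\im p\ge\delta\,dt$ on a subinterval of length $\ell$, with $0<\delta\le1$, then $\delta|z(t_1)|\le Ce^{CM}$. Here $C$ depends only on $\ell$ and on an upper bound for $t_1-t_0$.
\end{lemma}

\begin{proof}
We may assume $p(t_1)=0$, so that $|p|\le M$ and $\im p\le0$. The identity
\begin{equation}
d\im(-\psi'\bar\psi)=|\psi|^2\,d\im p
\label{green}
\end{equation}
shows that $\psi$ never vanishes and that $\im z>0$. The function $\zeta=z-p+iM$ satisfies $\im\zeta\ge M$ and
\[
(\ln\zeta)'=z+(p-iM)+(p-iM)^2/\zeta .
\]
Hence $\im z\le(\arg\zeta)'+6M$. Since $0<\arg\zeta<\pi$, this proves (a).

Part (b) is the classical Weyl disk estimate. Write $z_1=z(t_1)$ and $\psi=g+z_1f$, where $f,g$ are driven by $p$ and $(f,f',g,g')(t_1)=(0,-1,1,0)$. Let $\|\cdot\|$ be the $L^2$ norm on the subinterval. Equation~\eqref{green} gives $|z_1|\ge\delta\|g+z_1f\|^2$. Therefore $|z_1|\|f\|\le\sqrt{|z_1|/\delta}+\|g\|$, and so
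\[
\delta|z_1|\le\|f\|^{-2}+2\delta\|g\|/\|f\| .
\]
In the variables $(M\psi,\chi)$, the matrix of Eq.~\eqref{lin} has norm at most $2M$. Thus $\|g\|\le Ce^{CM}$, and the vector associated with $f$ has length at least $e^{-CM}$ everywhere.

Rescaling time by $M$ gives Eq.~\eqref{lin} with $|p|\le1$. For such a system on an interval of length $\ell$, the initial vector is bounded by $C\|\psi\|_{L^2}$. Otherwise the Arzel\`a--Ascoli theorem would give a nonzero limit with $\psi\equiv0$, and the first equation would force $\chi\equiv0$. It follows that $\|f\|\ge C^{-1}e^{-CM}$, which proves (b).
\end{proof}

Apply (a) to Eq.~\eqref{model} on an interval $I$ of length $|I|\le(1+4|J|)^{-1}$, and average. This gives $\int_Ir\le1+2|I|(C+\sigma_c\osc_IB+|J|\int_Ir)$. Hence, whatever the earlier history,
\begin{equation}
\int_I r\,dt\le C\,(1+|I|\osc_IB).
\label{count}
\end{equation}

To construct the solution, replace $\int_0^tr$ in Eq.~\eqref{model} by a given continuous function $n$, and take $\psi(0)=1$. By Eq.~\eqref{green}, $|\psi\psi'|\ge\im z(0)$. Gronwall's inequality for Eq.~\eqref{lin} then bounds $|z|$, and the Lipschitz constant of $z$ as a function of $n$, by $Ce^{CM}$ on bounded time intervals. This bound has finite mean. The Volterra map $n\mapsto\pi^{-1}\int_0^t\E\im z$ is therefore Lipschitz on bounded sets and has a unique local fixed point. Equation~\eqref{count} excludes blow-up, and $r$ is continuous by dominated convergence.

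\section{The optimal fluctuation}\label{app:opt}
We prove Theorem~\ref{thm:opt} in four steps.

\emph{Bounds and existence.} The function $\varphi=s/(1+s^3)$ has $\int q^2=12$ and $\int\varphi^4=8\pi/(243\sqrt3)$, which gives $K<2.22$.

For any admissible $q$, we have $\varphi\in L^4$ and $\varphi''\in L^{4/3}$, so $\varphi$ and $\varphi'$ tend to zero at infinity. If $\int\varphi^4=1$, integration by parts and H\"older's inequality give
\[
1=\int_0^\infty\varphi\,\big(q+\tfrac1{16}\big)e^{-s/4}ds\le\|q\|_2+3^{3/4}/16 .
\]
Hence $K>0.73$.

If $q_n\to q$ weakly in $L^2$, their primitives converge locally uniformly, so $\varphi_{q_n}\to\varphi_q$ in $C^1_{\rm loc}$. By lower semicontinuity, a weak limit of a normalized minimizing sequence satisfies $\int q^2\le K$ and $\int\varphi_q^4\le1$. By Eq.~\eqref{K}, both are equalities.

\emph{Uniqueness.} Put $\lambda=3K/5$ and $\mathcal I_T=\int_T^\infty(q^2+\lambda\varphi^4)$. The function $KS^{-3/5}+\lambda S$ has its only minimum, $8K/5$, at $S=1$. The normalized minimizers of Eq.~\eqref{K} are therefore exactly the minimizers of $\mathcal I_0$. Let $q$ be one of them.

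For $T>0$, the map $q|_{[0,T]}\mapsto(\varphi,\varphi')(T)$ is smooth and has a surjective derivative. This follows from variation of constants, because $\varphi^2$ and $\varphi\vartheta$ are linearly independent for any second independent solution $\vartheta$. By the Lagrange multiplier rule, the first variation of the cost on $[0,T]$ is a linear function of the endpoint variation. Write it as
\begin{equation}
\delta\int_0^T(q^2+\lambda\varphi^4)=2(\rho'\delta\varphi-\rho\,\delta\varphi')(T),
\label{var}
\end{equation}
and extend $\rho$ to $[0,T]$ by $\rho''+q\rho=2\lambda\varphi^3$. Since $\delta\varphi''+q\,\delta\varphi=-\varphi\,\delta q$, integration by parts reduces Eq.~\eqref{var} to $\int(q-\rho\varphi)\delta q=0$. Thus $q=\rho\varphi$. In particular, $\rho$ does not depend on $T$.

Now replace $\varphi(T+s)$ by $a\varphi(T+as)$ for $s\ge0$, and adjust $q$ on $[0,T]$ so as to reach the new endpoint $(a\varphi,a^2\varphi')(T)$. The cost beyond $T$ becomes $a^3\mathcal I_T$. Stationarity at $a=1$ gives
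\begin{equation}
3\mathcal I_T=(4\rho\varphi'-2\rho'\varphi)(T).
\label{virial}
\end{equation}
Evaluating this identity and its derivative at $T=0$ yields $\rho(0)=6K/5$ and $\rho'(0)=0$. Every minimizer thus solves the initial value problem \eqref{ivp}, so there is only one.

\emph{Existence of a zero.} Suppose that $\varphi>0$ on $(0,\infty)$. Put $u=-\varphi'/\varphi$, so that $u'=u^2+q$. We have $\liminf_{s\to\infty}u\le0$. Otherwise $1/u$ would eventually be positive and bounded, which is incompatible with $(1/u)'=-1-q/u^2$ and $q\in L^2$. Integrating $q^2=(u'-u^2)^2\ge-4u^2u'$ therefore gives $\mathcal I_s\ge\frac43u(s)^3$.

At a point where $u>0$, compare $\varphi$ with the following continuation. Set $q=0$ until the solution vanishes, which takes a time $1/u$, and then attach a rescaled copy of $-\varphi$ with the matching slope. Optimality gives
\[
\tfrac43u^3\le\frac{\lambda\varphi^4}{5u}+\tfrac85K(u\varphi)^{3/2}.
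\]
Dividing by $\varphi^3$ shows that $(1/\varphi)'=u/\varphi\le C_0$ for a constant $C_0>0$. This also holds trivially where $u\le0$. Consequently,
\begin{equation}
\int_s^\infty\varphi=\infty,\qquad
\int_s^\infty\varphi^2\ge\frac{\varphi(s)}{C_0},\qquad
\int_s^\infty\varphi^4\ge\frac{\varphi(s)^3}{3C_0}.
\label{slow}
\end{equation}

The function $\omega=\rho'\varphi-\rho\varphi'$ satisfies $\omega'=2\lambda\varphi^4$, so it has a finite limit. Equation~\eqref{virial} reads $q'=3\omega+3\mathcal I_s$. Since $q\in L^2$, the limit must be zero. Hence
\[
\Big(\frac{q}{\varphi^2}\Big)'=\frac{\omega}{\varphi^2}
=-\frac{2\lambda}{\varphi^2}\int_s^\infty\varphi^4\le-\frac{2\lambda\varphi}{3C_0},
\]
and Eq.~\eqref{slow} gives $q/\varphi^2\to-\infty$.

For large $s$ we thus have $q\le-3C_0^2\varphi^2$. There $\varphi$ is convex and tends to zero, so $0\le u\le C_0\varphi$ and $u'\le-2C_0^2\varphi^2$. Integration and Eq.~\eqref{slow} give $u\ge2C_0\varphi$, a contradiction.

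\emph{Self-similarity.} Let $s_1$ be the first positive zero, and write $\varphi'(s_1)=-\gamma^{-2}$. The function $-\gamma\varphi(s_1+\gamma s)$ is admissible and has cost $\gamma^3\mathcal I_{s_1}$. It must be a minimizer, since otherwise the part of $\varphi$ beyond $s_1$ could be improved. By uniqueness it equals $\varphi$, which is Eq.~\eqref{selfsim}. Finally, $\gamma^3=\mathcal I_0/\mathcal I_{s_1}>1$. \qed

Iterating Eq.~\eqref{selfsim} gives
\begin{equation}
\varphi_*'(s_j)^2=\gamma^{-4j},\qquad\int_{s_j}^\infty\varphi_*^4=\gamma^{-3j}.
\label{ratios}
\end{equation}
We also need a version of the minimization on finite intervals.

\begin{lemma}\label{lem:stab}
Suppose that $T_n\to\infty$, $\limsup\int_0^{T_n}q_n^2\le K$ and $\int_0^{T_n}\varphi_{q_n}^4\le1$. Then these two integrals tend to $K$ and $1$, respectively, and $\varphi_{q_n}\to\varphi_*$ in $C^1_{\rm loc}$.
\end{lemma}
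\begin{proof}
Extend $q_n$ by zero. Every weak limit point satisfies $\int q^2\le K$ and $\int\varphi_q^4\le1$, so it equals $q_*$. Lower semicontinuity gives the convergence of the integrals.
\end{proof}

\section{Profile of a volley}\label{app:volley}
Let $\tau$ be given by Eq.~\eqref{tau}, and put $\eps=\sigma\tau^{3/2}$. Around a reference time $t$, define
\[
Z(s)=\tau z(t+\tau s),\qquad
Y_t(s)=\tau\sigma_c[B(t+\tau s)-B(t)],\qquad
P(s)=Y_t(s)+\tau J\int_t^{t+\tau s}r .
\]
Then $Z$ is driven by $P+\eps\tilde W+\tau^2\mathcal Es$, where $\tilde W$ is a standard two-sided Brownian motion with $\tilde W(0)=0$. We have $\tau^2=o(\eps)$ and
\begin{equation}
\frac{r(t+\tau s)}{R}=\sqrt{2\pi}\;\frac{\eps}{\pi}\,\E\im Z(s).
\label{scaled}
\end{equation}
In this appendix $B$ is frozen, so $P$ is deterministic. Limits are taken along sequences with $R\to\infty$, in which $t$ and $B$ may also vary.

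Let $f,g$ be real solutions driven by $P$, with $fg'-f'g=1$. If $\psi$ is driven by $P+p$, variation of constants gives
\begin{equation}
\psi=af+bg,\qquad\psi'=af'+bg',\qquad da=g\psi\,dp,\qquad db=-f\psi\,dp .
\label{voc}
\end{equation}
For the solution with $Z=-\psi'/\psi$, let $U$ be the value of $b/a$ at $s=-T$. It is determined by $Z(-T)$, so it is independent of the later increments of $\tilde W$. Since $\im Z>0$, we have $\im U<0$.

For $\xi$ in the compact set $\mathbb H_-=\{\im\xi\le0\}\cup\{\infty\}$, let $\mathcal C_\xi$ be the Lorentzian law with center $\operatorname{Re}\xi$ and half-width $|\im\xi|$. It is a point mass if $\xi$ is real, and we set $\mathcal C_\infty=0$.

\begin{lemma}\label{lem:volley}
Fix $T>0$. Suppose that, on $[-T,1]$, $P$ converges uniformly and $(f,g)\to(f_\infty,g_\infty)$ in $C^1$. Suppose that $U/\eps$ converges in law to $\xi\in\mathbb H_-$, and let $\mu$ be the mean of the measure $\mathcal C_\xi$. Let $s_*$ be zeros of $f$ that converge to $s_\infty\in(-T,1)$. Put $\beta=f_\infty'(s_\infty)^2$ and $S=\int_{-T}^{s_\infty}f_\infty^4$. Then, locally uniformly in $x$,
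\begin{equation}
\frac{r\big(t+\tau(s_*+\eps x)\big)}{R}\longrightarrow
\frac{\beta}{\sqrt S}\int e^{-(\beta x-y)^2/(2S)}\,\mu(dy).
\label{profile}
\end{equation}
\end{lemma}

\begin{proof}
Let $w=f_\infty^2/\sqrt S$ on $[-T,s_\infty]$ and $w=0$ elsewhere. On $[-T,1]$, decompose the private noise as
\[
d\tilde W=\nu w\,ds+dW^\perp,\qquad \nu=\int w\,d\tilde W,\qquad W^\perp(-T)=0 .
\]
Then $\nu$ is standard normal, $\int w\,dW^\perp=0$, and $\nu,W^\perp,U$ are independent. By Skorokhod's representation we may assume that $U/\eps\to\xi$ almost surely.

Freeze $U$ and $W^\perp$, and regard $F(\nu)=\eps Z(s_*+\eps x)$ as a function of complex $\nu$. Since $w\ge0$, Lemma~\ref{lem:basic}(a) shows that $F$ is holomorphic near the closed upper half-plane, with $\im F>0$ there.

Fix $\nu$ with $\im\nu>0$. The perturbation $p$ in Eq.~\eqref{voc} is $O(\eps)$, so a bounded initial vector $(a,b)$ changes by $O(\eps)$. If $\xi$ is finite, take $(a,b)(-T)=(1,U)$. Then $\psi\to f_\infty$ in $C^1$, and at $s_*+\eps x$ we have
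\[
a\to1,\qquad
\frac b\eps\to\xi-\int_{-T}^{s_\infty}f_\infty^2\,(\nu w\,ds+dW^\perp)=\xi-\nu\sqrt S .
\]
Using $g(s_*)=-1/f'(s_*)$, we obtain
\begin{equation}
F(\nu)\to\frac{\beta}{\xi-\beta x-\nu\sqrt S}.
\label{Flim}
\end{equation}
If $\xi=\infty$, normalize $(a,b)(-T)$ to unit length. Then $|b|/\eps\to\infty$. At $s_*+\eps x$ this gives $|\psi|/\eps\to\infty$ with $\psi'$ bounded, so $F(\nu)\to0$.

We use two standard facts about holomorphic functions with nonnegative imaginary part in the upper half-plane \cite{donoghue}. Pointwise convergence implies vague convergence of their representing measures. Also, the integral of $(1+\nu^2)^{-1}$ against the representing measure is at most $\im F(i)$. The measure of our $F$ is $\pi^{-1}\im F(\nu)\,d\nu$. The measure of the limit \eqref{Flim} is $\beta/\sqrt S$ times the image of $\mathcal C_\xi$ under $y\mapsto(y-\beta x)/\sqrt S$. Since $(1+\nu^2)e^{-\nu^2/2}$ vanishes at infinity,
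\begin{equation}
\frac1\pi\int_{\mathbb R} e^{-\nu^2/2}\im F(\nu)\,d\nu\to
\frac\beta{\sqrt S}\int e^{-(\beta x-y)^2/(2S)}\,\mathcal C_\xi(dy).
\label{avg}
\end{equation}

The left side is at most $C\im F(i)$. Apply Lemma~\ref{lem:basic}(b) at $\nu=i$, on a subinterval where $w$ is bounded below, with $\delta$ proportional to $\eps$. It gives $|F(i)|\le C\exp(C\sup|W^\perp|)$, uniformly in $U$. This bound is integrable, so we may average Eq.~\eqref{avg} over $U$ and $W^\perp$. By Eq.~\eqref{scaled}, the result is Eq.~\eqref{profile}. The same argument applies to any convergent sequence of points $x$, which proves local uniformity.
\end{proof}

\section{Upper bound and shape of the bursts}\label{app:upper}
Let $\mathcal L(T,K')$ be the set of real absolutely continuous paths on $[-T,1]$ that vanish at $0$ and satisfy $\int P'^2\le K'$. It is compact in the uniform norm. Consider a sequence along which
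\begin{equation}
R\to\infty,\qquad r(t)\ge R,\qquad \operatorname{dist}\big(Y_t,\mathcal L(T,K')\big)\to0 .
\label{seq}
\end{equation}
Since $Y_t$ is bounded, Eq.~\eqref{count} gives $P-Y_t=O(\tau)$. Choose $(f,f',g,g')(0)=(0,-1,1,0)$. Along a subsequence, $P\to P_\infty\in\mathcal L(T,K')$, and $U/\eps$ converges in law because $\mathbb H_-$ is compact. No information about the past is needed here.

With $q(s)=P_\infty'(-s)$, we have $f_\infty(-s)=\varphi_q(s)$. Lemma~\ref{lem:volley} at $s_*=x=0$ gives
\begin{equation}
\int_0^Tq^2\le K',\qquad
\sqrt S\le\int e^{-y^2/(2S)}\mu(dy)\le1,\qquad S=\int_0^T\varphi_q^4 .
\label{constraint}
\end{equation}
We use this in two ways.

(i) Let $K'<K$. By Lemma~\ref{lem:stab}, Eq.~\eqref{constraint} is impossible if $T$ is large enough. For such a $T$ no sequence \eqref{seq} exists. Hence there is $\delta>0$ such that, for all large $R$, $\operatorname{dist}(Y_t,\mathcal L(T,K'))<\delta$ implies $r(t)<R$.

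(ii) Let $K'=K+1/T$. By Lemma~\ref{lem:stab}, $S\to1$ and $\varphi_q\to\varphi_*$ in $C^1_{\rm loc}$ as $T\to\infty$, uniformly over the pairs $(q,\mu)$ that satisfy Eq.~\eqref{constraint}. That equation then forces $\mu$ to converge weakly to the unit mass at $0$.

For large $T$, therefore, $f_\infty$ has simple zeros near $0,-s_1,\dots,-s_m$, and they are limits of zeros of $f$. Apply Lemma~\ref{lem:volley} at each of them; the measure $\mu$ is the same in every case. By Eq.~\eqref{ratios}, the limiting profile at the $j$th zero is uniformly as close as we wish to
\[
\gamma^{-5j/2}\exp(-\gamma^{-5j}x^2/2).
\]
Since $\tau\eps=1/(\sqrt{2\pi}R)$, this is the profile required in Eq.~\eqref{regular}. Fix $T$ so large that all the limiting errors in Eq.~\eqref{regular} are less than half of those allowed. Every sequence \eqref{seq} then has a subsequence of regular times. Hence there is $\delta>0$ such that, for all large $R$, the conditions $r(t)\ge R$ and $\operatorname{dist}(Y_t,\mathcal L(T,K'))<\delta$ imply that $t$ is regular.

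It remains to estimate how often the distance is at least $\delta$. For integers $n\ge T$, consider $Y_{n\tau}$ on $[-T,2]$. Let $A_n$ be the event that it lies at distance at least $\delta/2$ from all paths on that interval with $P(0)=0$ and $\int P'^2\le K'$. Outside $A_n$, we have $\operatorname{dist}(Y_t,\mathcal L(T,K'))<\delta$ for every $t\in[n\tau,(n+1)\tau]$.

Schilder's theorem \cite{dz} states that, for a standard Brownian motion $\tilde B$ and a closed set $\mathcal F$ of paths,
\[
\limsup_{h\to0}h^2\ln\Pr(h\tilde B\in\mathcal F)\le-\inf_{P\in\mathcal F}\tfrac12\int P'^2 .
\]
Here $h=\sigma_c\tau^{3/2}$, and $K/(2h^2)=\Lambda R^{6/5}$. Thus
\begin{equation}
\Pr(A_n)\le\exp\big[-(K'/K-o(1))\Lambda R^{6/5}\big].
\label{An}
\end{equation}
The sequence $A_n$ is stationary and has a finite range of dependence. Its frequency therefore equals $\Pr(A_n)$ almost surely.

In case (ii), this proves Theorem~\ref{thm:shape} with $\kappa=\Lambda/(2KT)$. In case (i), letting $K'\uparrow K$ proves the upper bound in Eq.~\eqref{tail}. By monotonicity it suffices to use integer $R$, so only countably many null sets occur.

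For Eq.~\eqref{record}, fix $\alpha>0$ and take $R=[(1+\alpha)k/\Lambda]^{5/6}$ with $k$ an integer. For $K'$ close to $K$ and large $k$, Eq.~\eqref{An} and a union bound give $\Pr(\max_{[1,e^k]}r\ge R)\le C\tau^{-1}e^{-\alpha k/2}$. This is summable in $k$. The Borel--Cantelli lemma gives the upper bound in Eq.~\eqref{record}.

\section{Lower bound}\label{app:lower}
We construct an event that produces a burst from any earlier state of the network.

\emph{The input.} Fix $\alpha>0$. Rescale $\varphi_*$ slightly, so that $\int\varphi^4<1$ and $\int q^2<K+\alpha$. At a critical point $T_1$ of $\varphi$, replace the rest of the function by
\[
\varphi(T_1)\big[1+(s-T_1)^2/\ell^2\big]^{-1/2}.
\]
The new part contributes $C\ell^{-3}$ to $\int q^2$ and $C\ell\varphi(T_1)^4$ to $\int\varphi^4$. By Theorem~\ref{thm:opt} there are arbitrarily large critical points. Choosing first $\ell$ and then $T_1$ large, we obtain a pair with
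\[
\int_0^\infty q^2<K+\alpha,\qquad S_0=\int_0^\infty\varphi^4<1 .
\]
At infinity, $\varphi\sim A/s$, $\varphi'\sim-A/s^2$ and $q=O(s^{-2})$, with $A\ne0$.

\emph{The event.} Put $L=\tau^{-2/3}$. Define $P_0$ by $P_0(0)=0$, with $P_0'(s)=q(-s)$ on $[-L,0]$ and $P_0'=0$ elsewhere. For $t=3n+2$, let $G_n$ be the event
\[
\big|\sigma_c[B(t+\theta)-B(t)]-\tau^{-1}P_0(\theta/\tau)\big|\le1
\quad\text{for all }\theta\in[-2,1].
\]
These events are independent and have equal probabilities. The Cameron--Martin formula and Jensen's inequality on a symmetric ball give
\begin{equation}
\Pr(G_n)\ge C^{-1}\exp\Big[-\frac{\int q^2}{2\sigma_c^2\tau^3}\Big]
\ge C^{-1}e^{-(1+\alpha/K)\Lambda R^{6/5}} .
\label{Gn}
\end{equation}

We claim that, along any sequence with $R\to\infty$ and $B\in G_n$, there are points $s_*\to0$ such that
\begin{equation}
r\big(t+\tau(s_*+\eps x)\big)/R\to S_0^{-1/2}e^{-x^2/(2S_0)}
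\label{claim}
\end{equation}
locally uniformly in $x$. In the proof, $O_P$ and $o_P$ denote bounds in probability with $B$ frozen.

Apply Eq.~\eqref{count} for $s\in[-1,1]$ and for $s$ in each dyadic part of $[-L,-1]$. Since $q=O(s^{-2})$, the product $|I|\osc_IB$ is bounded on each of the corresponding time intervals. Hence
\begin{equation}
\sup_{[-L,1]}|P-P_0|\le C\tau\ln(1/\tau)=o(1/L).
\label{PP0}
\end{equation}
On the unit time interval ending at $t-\tau L$, both $\osc B$ and $\int r$ are bounded. Lemma~\ref{lem:basic}(b), with $\delta=\min(\Delta,1)$, therefore gives
\begin{equation}
Z(-L)=O_P(\tau)=o_P(1/L).
\label{start}
\end{equation}

\emph{A weighted estimate.} Write $\ws=1+|s|$. Suppose that a pair in Eq.~\eqref{voc} satisfies
\begin{equation}
|f|+\ws|f'|\le C\ws^{-1},\qquad |g|+\ws|g'|\le C\ws^2\qquad\text{on }[-L,1].
\label{weights}
\end{equation}
Use the norm $\|(a,b)\|=\sup_{[-L,1]}(|a|+\ws^3|b|)$. Then $|\psi|+\ws|\psi'|\le C\|(a,b)\|\ws^{-1}$. Integrating by parts in Eq.~\eqref{voc} bounds the changes of $a$ and $b$ from $-L$ to $s$ by $C\sup|p|\,\|(a,b)\|$ times $L$ and $\ws^{-2}$, respectively. Thus
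\begin{equation}
\|(a,b)-(a,b)(-L)\|\le CL\sup|p|\;\|(a,b)\| .
\label{contract}
\end{equation}

\emph{The common perturbation.} Let $f_0,g_0$ be driven by $P_0$, with $(f_0,f_0',g_0,g_0')(0)=(0,-1,1,0)$. Then $f_0(-s)=\varphi(s)$ for $0\le s\le L$. The relation $(g_0/f_0)'=f_0^{-2}$, used for $s\le-T_1$, shows that Eq.~\eqref{weights} holds for this pair.

Apply Eq.~\eqref{contract} to it, with $p=P-P_0$ and $(a,b)(-L)=(1,0)$. By Eq.~\eqref{PP0}, we obtain a real solution $f$ driven by $P$ such that, uniformly on $[-L,1]$,
\[
|f-f_0|+\ws|f'-f_0'|=o(1)\ws^{-1}.
\]
It has a zero $s_*\to0$. Let $g$ be driven by $P$, with $g(s_*)=-1/f'(s_*)$ and $g'(s_*)=0$. Then $g\to g_0$ in $C^1_{\rm loc}$. The relation $(g/f)'=f^{-2}$ gives Eq.~\eqref{weights} for the new pair, and also
\begin{equation}
f\sim\frac AL,\qquad f'\sim\frac A{L^2},\qquad
g\sim-\frac{L^2}{3A},\qquad g'\sim\frac{2L}{3A}\qquad\text{at }s=-L .
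\label{edge}
\end{equation}

\emph{The private perturbation.} Now use the pair $f,g$ with $p=\eps\tilde W+\tau^2\mathcal Es$. Uniformly in $s$, $|p(s)|\le O_P(\eps)\ws$, so that $L\sup|p|=O_P(\tau^{1/6})$. Normalize $a(-L)=1$. By Eqs.~\eqref{start} and \eqref{edge},
\[
b(-L)=-\frac{f'+Zf}{g'+Zg}\Big|_{s=-L}=O_P(L^{-3})=o_P(\eps).
\]
Equation~\eqref{contract} gives $a=1+o_P(1)$ and
\[
|\psi-f|+\ws|\psi'-f'|\le o_P(1)\ws^{-1}+O_P(L^{-3})\ws^2 .
\]
One more integration by parts yields $\int_{-L}^{-1}f(\psi-f)\,dp=\eps\,[o_P(1)+O_P(1/L)]$. Also $\tau^2\int_{-L}^{-1} f^2=o(\eps)$. With $T=1$, Eq.~\eqref{voc} therefore gives
\[
\frac U\eps=-\int_{-L}^{-1}f^2\,d\tilde W+o_P(1).
\]
This converges in law to a real centered Gaussian variable of variance $\int_1^\infty\varphi^4$. Lemma~\ref{lem:volley} now applies with $\beta=1$ and $S=\int_0^1\varphi^4$. The two variances add up to $S_0$, which proves Eq.~\eqref{claim}.

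\emph{Completion of the proof.} Since $S_0<1$ and the sequence was arbitrary, there is $x_0>0$ with the following property. For all large $R$ and every $n$, the event $G_n$ forces $r\ge R$ on an interval of length $x_0/R$ inside $[3n,3n+3]$. By the strong law of large numbers, almost surely,
\[
\underline d\{t:r(t)\ge R\}\ge\frac{x_0}{3R}\Pr(G_0).
\]
Equation~\eqref{Gn}, with integer $R$ and $\alpha\downarrow0$, gives the lower bound in Eq.~\eqref{tail}.

Finally, fix $0<\alpha'<1$ and take $R=[(1-\alpha')k/\Lambda]^{5/6}$. If $\alpha$ is small enough, then $\Pr(G_0)\ge e^{-(1-\alpha'/2)k}$ for large $k$. Independence gives
\[
\Pr\Big(\max_{[0,e^k]}r<R\Big)\le[1-\Pr(G_0)]^{\lfloor e^k/3\rfloor},
\]
which is summable in $k$. The Borel--Cantelli lemma gives the lower bound in Eq.~\eqref{record}. This completes the proof of Theorem~\ref{thm:tail}. \qed

\end{document}
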